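\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{infprob}[theorem]{Informal Problem}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bias}{\mathsf{Bias}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\bw}{\boldsymbol{w}}

\title{Variance-Competitive Private Weighted Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weighted sample is valued largely for its inverse-probability estimator, which is unbiased for every subset sum of frequencies. For samples that are $(\eps,\delta)$-differentially private and contain only keys of the dataset, the largest possible reporting probabilities are known. We ask whether a private sample can be as accurate as inverse-probability estimation with these probabilities, at all frequencies at once. We show that it can up to a squared logarithmic factor, and no better. Without sampling, the optimal factor in mean squared error for sums over up to $n$ keys is $\Theta(\log^2\min\{n,\eps/\delta\})$, whereas stability-based histograms and all schemes with optimal reporting lose a polynomial factor. We determine the optimal factor for every concave sampling function, with the exact leading constant in the two main regimes and to within $17/16$ in between. The upper bound comes from a new sanitizer that post-processes an ordinary sample. Its estimator is nonnegative, and for large $n$ it is exactly unbiased. The lower bound allows bias, negative estimates, and arbitrary dependence between keys. Requiring a fixed fraction $1-\eta$ of the optimal reporting probabilities multiplies both bounds by $1/\eta$.
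\end{abstract}

\section{Introduction}

A {\em weighted sample} summarizes a dataset of keys $x$ with frequencies $w_x$ by retaining each key independently with a probability $q_{w_x}$. It is typically used to estimate {\em linear statistics} $\sum_x L(x)w_x$, such as the total frequency of a set of keys that is chosen after the sample was taken. The standard estimator~\cite{HT} credits a sampled key of frequency $i$ with the value $i/q_i$. This estimate is nonnegative and unbiased, and its second moment is $i^2/q_i$. Even when $q_i$ is tiny, a sum over many more than $1/q_i$ such keys is estimated accurately.

Cohen, Geri, Sarl\'os, and Stemmer~\cite{CGSS} introduced {\em private weighted sampling} (PWS), which sanitizes a sample so that it satisfies element-level differential privacy~\cite{DMNS}. They computed the largest probability $\pi_i\le q_i$ with which a key of frequency $i$ can be reported, and gave one sanitizer that is optimal at all frequencies, both for reporting and for ordinal statistics. For linear statistics their results are negative. An unbiased estimate has variance about $1/\delta$ or more at frequency $1$, and optimal reporting can be incompatible with nonnegative unbiased estimation. They therefore use biased estimators, which they evaluate numerically.

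This leaves open what is possible between frequency $1$ and the frequencies at which privacy no longer limits reporting. In this range $\pi_i$ grows exponentially, and on long-tailed data the range holds most of the keys. A large selection of such keys can have many reported members, so one may hope to estimate its total as one would from an ordinary sample with inclusion probabilities $\pi_i$. Indeed, $i^2/\pi_i$ is the infimum of the second moment of private unbiased estimators at any {\em single} frequency $i$ (Lemma~\ref{lem:benchmark}). But the sanitizer has to be fixed before the frequencies are known.

\begin{infprob}
Design a private sample and an estimator whose mean squared error on every linear statistic is at most $\rho\sum_x L(x)^2w_x^2/\pi_{w_x}$. How small can the ratio $\rho$ be, and how much key reporting must be given up to attain it?
\end{infprob}

A natural first attempt is to keep an existing sanitizer and look for a better estimator. We show that this cannot come close to the optimum, so the sanitizer itself has to change.

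\subsection{Our Contributions}

Our results hold for every concave sampling function $q$. This includes PPS and ppswor sampling by frequency, and the case $q\equiv1$ of {\em private histograms}. For statistics over at most $n$ keys, the answer depends on a parameter $\Delta$ that counts the scales of $\pi_i$ lying above $1/n$ and below the point where privacy ceases to bind. For histograms, $\Delta\approx\ln\min\{n,\eps/\delta\}$.

\paragraph{A competitive sanitizer.}
In Section~\ref{sec:tent} we present the {\em tent sanitizer}, which has ratio $O(\Delta^2)$. Like PWS, it processes each key of a non-private sample separately. Its estimates are nonnegative and are given by an explicit recursion. When $n>1/\delta$ they are exactly unbiased at every frequency. At high frequencies their second moment approaches that of the non-private sample.

\paragraph{A matching lower bound.}
In Section~\ref{sec:lower} we show that the ratio must be $\Omega(\Delta^2)$, even if the mechanism sees the whole dataset, correlates the keys, and returns biased or negative estimates. So linear statistics, unlike key reporting, admit no scheme that is optimal at all frequencies. The best ratio is $(\frac3{64}+o(1))\Delta^2$ for unbiased estimation. For histograms with $\ln n=o(\ln(\eps/\delta))$ it is $(\frac14+o(1))\Delta^2$.

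\paragraph{The tradeoff with reporting.}
If every key must be reported with at least a fixed fraction $1-\eta$ of its optimal probability, both bounds are multiplied by $1/\eta$. This quantifies the conflict between reporting and unbiasedness observed in~\cite{CGSS}.

\paragraph{Improvement over prior sanitizers.}
In Section~\ref{sec:prior} we show that PWS, every other scheme with optimal reporting, and stability-based histograms have ratio $e^{\Omega(\Delta)}$ with {\em any} per-key estimator. For histograms with $n\le\eps/\delta$, we improve the ratio from $\Omega((n/\ln n)^{2/3})$ to $O(\ln^2n)$.

\section{Related Work}

The closest work is~\cite{CGSS}, whose model we adopt. Optimal reporting without sampling was found independently by Desfontaines et al.~\cite{DVGM}, and Harrison and Manurangsi~\cite{HM} study it under R\'enyi privacy. Stability-based histograms are due to~\cite{KKMN,BNS}. Work on sparse private histograms (see~\cite{KLW} and its references) mostly bounds the additive error of a single count. Such a bound permits all small counts to be estimated as zero. Cormode et al.~\cite{CPST} sample from a noisy histogram of the whole key domain, so that absent keys also contribute error.

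Kamath et al.~\cite{KMRSSU} prove tradeoffs between bias, error, and privacy in mean estimation. They also remove bias by releasing an exact correction with probability $\delta$, and we borrow this device for Lemma~\ref{lem:benchmark}. Applied to a thresholded histogram, it gives variance of order $i^2/\delta$ below the threshold, which can exceed $i^2/\pi_i$ by a factor of order $1/\delta$. Unbiased post-processing of Laplace and discrete Laplace noise, without thresholding, is studied in~\cite{CDDFF,HIPS}.

Our construction uses a second-difference operator that inverts the geometric mechanism of Ghosh et al.~\cite{GRS}. It appears in the characterization by Gupte and Sundararajan~\cite{GS} of the post-processings of that mechanism. Our measure of quality adapts the {\em variance competitiveness} of Cohen and Kaplan~\cite{CK}. For non-private monotone sampling, a ratio of $4$ is attainable~\cite{Cohen}. Logarithmic penalties for adapting to an unknown parameter are also familiar from nonparametric statistics~\cite{Lepski,BL}.

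\section{Preliminaries}

\subsection{Private Weighted Samples}

A dataset is a finitely supported vector $\bw$ of nonnegative integers, indexed by an infinite domain of keys. A mechanism $\mathcal M$ is $(\eps,\delta)$-differentially private (DP) if $\Pr[\mathcal M(\bw)\in T]\le e^\eps\Pr[\mathcal M(\bw')\in T]+\delta$ for all events $T$ whenever $\|\bw-\bw'\|_1=1$. We assume $0<\eps\le1$ and $0<\delta<1$, and write
\[
\alpha:=e^{-\eps},\qquad t:=\tanh(\eps/2)=\frac{1-\alpha}{1+\alpha},\qquad \kappa:=e^\eps+\alpha-2=(e^\eps-1)(1-\alpha).
\]
Note that $0.46\,\eps\le t\le\eps/2$ and $t\le1-\alpha\le2t$. All constants in asymptotic notation are absolute.

The sampling probabilities $(q_i)_{i\ge0}$ are non-decreasing and concave, with $q_0=0<q_1$. Examples are $\min\{1,\tau i\}$ (PPS), $1-e^{-\tau i}$ (ppswor), and $q_i=1$ for all $i\geq1$ (histograms).

A {\em sanitizer} is specified by the end-to-end probabilities $\pi_{i,j}$ that a key of frequency $i$ is reported with token $j$. It is {\em realizable} if $\sum_j\pi_{i,j}\le q_i$ for all $i$. It is then applied to a sample by giving each sampled key the token $j$ with probability $\pi_{i,j}/q_i$, independently, and dropping the key with the remaining probability. By independence, the result is DP if the outcomes for one key at consecutive frequencies satisfy the DP inequality in both directions. An {\em estimator} assigns a value $a_j$ to token $j$, and the value $0$ to unreported keys. We write
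\[
\Bias_i:=\sum_j\pi_{i,j}a_j-i,\qquad M_i:=\sum_j\pi_{i,j}a_j^2 .
\]
We use one result from prior work.

\begin{lemma}[{\cite[Lemma 4.1]{CGSS}}]\label{lem:pws}
Let $\pi_0=0$ and
\[
\pi_i=\min\{q_i,\ e^\eps\pi_{i-1}+\delta,\ 1+\alpha(\pi_{i-1}+\delta-1)\}.
\]
Reporting each key of frequency $i$ with end-to-end probability $\pi_i$, and with no further information, is DP. No realizable DP sanitizer has a larger reporting probability at any frequency.
\end{lemma}

\subsection{Competitive Estimation}

The next lemma justifies our benchmark. The proofs for this section are in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:benchmark}
Fix $i\ge1$. Over realizable DP sanitizers and real-valued estimators that are unbiased at all frequencies, the infimum of $M_i$ is $i^2/\pi_i$.
\end{lemma}

Our lower bounds apply to a wider class than sanitizers. A {\em private summary} is any DP mechanism that reports a subset of the keys with $w_x>0$, together with a real number $\hat w_x$ for each reported key. We set $\hat w_x=0$ for the other keys and estimate $s=\sum_xL(x)w_x$ by $\hat s=\sum_xL(x)\hat w_x$.

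\begin{definition}
A private summary is {\em $\rho$-competitive for size $n$} if
\[
\MSE[\hat s]\le\rho\sum_{x:\,w_x>0}L(x)^2\,\frac{w_x^2}{\pi_{w_x}}
\]
for every dataset and every $L$ that is nonzero on at most $n$ of its keys. It has {\em reporting loss at most $\eta$} if, on every dataset, each key $x$ is reported with probability at least $(1-\eta)\pi_{w_x}$.
\end{definition}

Every summary has reporting loss at most $1$, so the case $\eta=1$ imposes no constraint.

\subsection{The Critical Frequencies}

Let $\psi_i:=(e^{\eps i}-1)/(e^\eps-1)$ for $i\ge0$, and $\psi_i:=0$ for $i<0$. For $1\le j\le i$ we have
\begin{equation}\label{eq:psi}
\psi_i=e^\eps\psi_{i-1}+1,\qquad e^{\eps(i-j)}\le\frac{\psi_i}{\psi_j}\le\frac ij\,e^{\eps(i-j)},
\end{equation}
and $\psi_i/i$ is increasing. Define
\[
\ell:=\max\{i\ge0:\ \delta\psi_i\le\min\{q_i,\tfrac12\}\},\qquad m:=\max\{i\ge0:\ n\delta\psi_i\le1\}.
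\]
Up to frequency $\ell$, reporting is limited by privacy alone. Up to frequency $m$, at most one of $n$ keys is reported in expectation, and $m=0$ when $n>1/\delta$. We measure the range in between by
\[
N:=e^{\eps(\ell-m)},\qquad \Delta:=2t(\ell-m)\in[0.92\ln N,\ \ln N].
\]
Throughout the paper we assume that $\Delta\ge4$. In particular, $t\ell\ge2$ and $\eps\ell\ge4$.

\begin{lemma}\label{lem:range}
We have $\pi_i\le\delta\psi_i$ for all $i$, with equality for $i\le\ell$. Moreover, $N=\Theta(q_\ell\min\{n,\eps/\delta\})$.
\end{lemma}

The leading term in our bounds is
\begin{equation}\label{eq:Gamma}
\Gamma:=\frac{t^2}4(\ell^2-m^2)\min\Big\{\frac34,\ 1-\frac{m^2}{\ell^2}\Big\}
=\Delta^2\cdot\frac{1+\theta}{16}\min\Big\{\frac{3}{4(1-\theta)},\ 1+\theta\Big\},
\end{equation}
where $\theta:=m/\ell$. As $\theta$ goes from $0$ to $1$, the quotient $\Gamma/\Delta^2$ increases from $3/64$ to $1/4$.

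\section{The Tent Sanitizer}\label{sec:tent}

A key of frequency $i\le\ell$ is rarely reported, so it needs tokens with large values, of order $i/\pi_i$ or more. At higher frequencies these values are too large, and the tokens must become rare again. We therefore let the probability of token $j$ rise as fast as privacy permits until frequency $j$, and then fall as fast as privacy permits until it vanishes at frequency $2j$. That is, we set $\pi_{i,j}=c_jK_{i,j}$, where $c_j$ is a weight and
\[
K_{i,j}:=\psi_{\min\{i,\,2j-i\}}\qquad(i\ge0,\ j\ge1)
\]
is the $j$th {\em tent}. Token $j$ uses up an amount $c_j$ of the budget $\delta$. The proofs for this section are in Appendix~\ref{app:tent}.

\subsection{Expansion in Tents}

A nonnegative unbiased estimator corresponds to a representation of the estimated function as a nonnegative combination of tents. Every concave non-decreasing function that vanishes at $0$ has such a representation. Let $d_j:=(1+\alpha)e^{\eps j}$, and for a sequence $v$ let
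\[
Hv(i):=(e^\eps+\alpha)v_i-v_{i-1}-v_{i+1}.
\]

\begin{lemma}\label{lem:expand}
Let $g$ be concave and non-decreasing with $g(0)=0$. Define $b_1,b_2,\ldots$ by
\begin{equation}\label{eq:b}
d_jb_j=Hg(j)+(1-\alpha)B_{\lfloor j/2\rfloor}+b_{j/2},\qquad B_k:=g(1)-\sum_{h=1}^kb_h,
\end{equation}
where $b_{j/2}:=0$ for odd $j$. Then all $b_j$ and $B_k$ are nonnegative, and $\sum_{j\ge1}b_jK_{i,j}=g(i)$ for all $i$.
\end{lemma}

Unless stated otherwise, $(b_j)$ refers to $g(i)=i$, for which $Hg(j)=\kappa j$.

\subsection{The Sanitizer and Its Guarantees}

Algorithm 1 omits the tokens $j\le m$ and divides almost all of $\delta$ among the tokens of the critical range. The remaining tokens are weighted so as to mimic geometric noise followed by sampling.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Algorithm 1: Tent sanitizer and estimator}\\[3pt]
{\bf Input:} $(\eps,\delta)$, size $n$, and a sample $S$ taken with probabilities $(q_i)$.
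\begin{enumerate}
\item Set $J\gets\ell+\lceil\frac2\eps\ln(4\Delta)\rceil$, \ $\nu\gets\min\{\frac34,1-\frac{m^2}{J^2}\}$, \ $A\gets1+\frac{18}\nu$,\\[3pt]
$Z\gets\sum_{j=m+1}^J(tj+A)$, \ and \ $\lambda\gets(1-\frac1\Delta)\,\delta/Z$.
\item Set
\[
c_j\gets\begin{cases}
0& j\le m,\\
\lambda(tj+A)& m<j\le\ell,\\
\min\{\lambda(tj+A),\ \kappa q_j/d_j\}&\ell<j\le J,\\
\kappa q_j/d_j& j>J.
\end{cases}
\]
\item Independently for each $(x,i)\in S$, report $(x,j)$ with probability $c_jK_{i,j}/q_i$, and drop $x$ with the remaining probability.
\end{enumerate}
{\bf Estimator:} $a_j\gets b_j/c_j$ for $j>m$, with $b_j$ computed by \eqref{eq:b}.
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:upper}
The sanitizer and estimator of Algorithm 1 satisfy the following, with $\rho=\Gamma+O(\Delta\ln\Delta)$.
\begin{enumerate}
\item The sanitizer is realizable and $(\eps,\delta)$-DP.
\item The estimates are nonnegative, and unbiased at all frequencies $i\ge2m$. In particular, they are unbiased at all frequencies when $n>1/\delta$.
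\item For all $i\ge1$ we have $M_i+n\,\Bias_i^2\le\rho\, i^2/\pi_i$, and the summary is $\rho$-competitive for size $n$.
\end{enumerate}
\end{theorem}

Mixing with the scheme of Lemma~\ref{lem:pws} recovers any fraction of the optimal reporting probabilities.

\begin{corollary}\label{cor:mix}
For each $\eta\in(0,1]$ there are a sanitizer and an estimator that satisfy items 1 and 2 of Theorem~\ref{thm:upper}, have reporting loss at most $\eta$, and are $\big((\Gamma+O(\Delta\ln\Delta))/\eta\big)$-competitive for size $n$.
\end{corollary}

Algorithm 1 itself does not pay the factor $\rho$ at high frequencies. Its output also supports other functions of frequency, such as distinct counts and capped sums.

\begin{lemma}\label{lem:extra}
Algorithm 1 has the following properties.
\begin{enumerate}
\item For $i\ge2J$ we have $M_i\le(1+O(\frac1{\eps i}))\,i^2/q_i$. For histograms, the variance at these frequencies is $O(1/\eps^2)$.
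\item Let $g$ be as in Lemma~\ref{lem:expand}, with coefficients $b^g_j$. The estimator $b_j^g/c_j$ of $g(i)$ is nonnegative, and unbiased for $i\ge2m$. Its mean squared error for $\sum_xL(x)g(w_x)$ over at most $n$ keys is $O(\eps^{-4}\Delta^2)\sum_{x:\,w_x>0}L(x)^2g(w_x)^2/\pi_{w_x}$.
\end{enumerate}
\end{lemma}

\section{Limits of Private Estimation}\label{sec:lower}

We now show that the ratio of the tent sanitizer is optimal. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Suppose that a private summary is $\rho$-competitive for size $n$ and has reporting loss at most $\eta\in(0,1]$. If $m=0$ or $m\ge\ell/2$, then
\[
\eta\rho\ \ge\ \Gamma-O(\Delta\ln(\Delta/\eta)).
\]
For $0<m<\ell/2$ the same holds with $\frac{16}{17}\Gamma$ in place of $\Gamma$.
\end{theorem}

The two factors of $\Delta$ come from the two directions of the DP inequality. First, different scales of $\pi_i$ need estimates of different magnitudes. All of these have probability zero at frequency $0$, so about $\Delta$ scales must share one budget $\delta$. Second, the probability of an estimate that is no longer needed can fall by only about a factor $e^\eps$ per unit of frequency. This is also the rate at which the benchmark falls, so the contributions of $\Theta(\Delta)$ earlier scales accumulate.

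Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} answers our problem.

\begin{corollary}\label{cor:main}
As $\Delta\to\infty$, the optimal competitive ratio for size $n$ is $\Theta(\Delta^2)$. It is $(1+o(1))\Gamma$ if $m=0$ or $m\ge\ell/2$. In particular:
\begin{enumerate}
\item If $m=0$, it is $(\frac3{64}+o(1))\Delta^2$. The same expression gives the optimal value of $\sup_i\pi_iM_i/i^2$ over realizable DP sanitizers with unbiased estimators, with or without nonnegativity.
\item If $m/\ell\to1$, it is $(\frac14+o(1))\Delta^2$.
\end{enumerate}
With reporting loss at most $\eta$, for a fixed $\eta>0$, these expressions are divided by $\eta$.
\end{corollary}

For histograms, the condition $m\ge\ell/2$ holds once $\delta$ is below a suitable constant times $\eps/n^2$.

\section{Comparison with Prior Sanitizers}\label{sec:prior}

The stability-based histogram (SbH)~\cite{KKMN,BNS} adds Laplace noise of scale $1/\eps$ to each positive frequency, and keeps the noisy values that are at least $1+\ln(1/\delta)/\eps$. Sampled-SbH then samples keys according to their noisy values. These baselines share a property with PWS: up to frequency $\ell$, the probability of {\em every} token grows by a factor of at least $e^\eps$ per unit of frequency. For optimal reporting this was observed in~\cite[Appendix F]{CGSS}. We show that it forces a polynomial ratio (the proof is in Appendix~\ref{app:lower}).

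\begin{theorem}\label{thm:prior}
Consider a private summary with reporting loss $0$, or SbH or sampled-SbH with any per-key estimator. If it is $\rho$-competitive for size $n$, then $1+\rho=\Omega((N/\ln N)^{2/3})$. If it is also unbiased and $m=0$, then $1+\rho=\Omega((N/\ln N)^2)$.
\end{theorem}

The improvement can also be read in terms of frequencies. With these sanitizers, the expectation of a nonnegative estimate shrinks by a factor of at least $e^\eps$ with each step below $\ell$, and aggregating more keys does not remove the resulting bias. With the tent sanitizer, a sum over $n$ keys of frequency $i\le\ell$ has normalized root mean squared error $O(\Delta/\sqrt{n\pi_i})$. This falls below any given constant at $i=m+O(\ln\Delta)/\eps$. For histograms with $n\approx\eps/\delta$, accurate estimation thus begins at frequency $O(\eps^{-1}\ln\ln n)$, while $\ell\approx\eps^{-1}\ln n$.

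\section*{Conclusion}

A private sample can match inverse-probability estimation under the optimal reporting probabilities up to a factor of $\Theta(\Delta^2)$, and no smaller factor is possible for estimators that sum per-key values. Our bounds leave a gap of at most $17/16$ in the leading constant when $0<m<\ell/2$. We did not optimize the lower-order term, which matters at moderate parameters, and we have not evaluated the sanitizer empirically. Since each $M_i$ is convex in the weights $c_j$, these weights lend themselves to numerical tuning. Sampling functions that are not concave, and users who contribute several keys, remain open.

\begin{thebibliography}{99}
\small
\bibitem{BL} L.~D. Brown and M.~G. Low. A constrained risk inequality with applications to nonparametric functional estimation. {\em Annals of Statistics}, 1996.
\bibitem{BNS} M.~Bun, K.~Nissim, and U.~Stemmer. Simultaneous private learning of multiple concepts. {\em JMLR}, 2019.
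\bibitem{CDDFF} F.~Calmon, E.~Du, C.~Dwork, B.~Finley, and G.~Franguridi. Debiasing functions of private statistics in postprocessing. In {\em FORC}, 2025.
\bibitem{Cohen} E.~Cohen. Estimation for monotone sampling: Competitiveness and customization. In {\em PODC}, 2014. arXiv:1212.0243.
\bibitem{CGSS} E.~Cohen, O.~Geri, T.~Sarl\'os, and U.~Stemmer. Differentially private weighted sampling. In {\em AISTATS}, 2021. arXiv:2010.13048.
\bibitem{CK} E.~Cohen and H.~Kaplan. What you can do with coordinated samples. In {\em RANDOM}, 2013. arXiv:1206.5637.
\bibitem{CPST} G.~Cormode, C.~Procopiuc, D.~Srivastava, and T.~Tran. Differentially private summaries for sparse data. In {\em ICDT}, 2012.
\bibitem{DVGM} D.~Desfontaines, J.~Voss, B.~Gipson, and C.~Mandayam. Differentially private partition selection. {\em PoPETs}, 2022.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In {\em TCC}, 2006.
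\bibitem{GRS} A.~Ghosh, T.~Roughgarden, and M.~Sundararajan. Universally utility-maximizing privacy mechanisms. {\em SIAM Journal on Computing}, 2012.
\bibitem{GS} M.~Gupte and M.~Sundararajan. Universally optimal privacy mechanisms for minimax agents. In {\em PODS}, 2010.
\bibitem{HM} C.~Harrison and P.~Manurangsi. Optimal partition selection with R\'enyi differential privacy. arXiv:2603.09167, 2026.
\bibitem{HIPS} Q.~Hillebrand, J.~Imola, R.~Pagh, and S.~Sejer. Privacy by postprocessing the discrete Laplace mechanism. arXiv:2605.06502, 2026.
\bibitem{HT} D.~G. Horvitz and D.~J. Thompson. A generalization of sampling without replacement from a finite universe. {\em JASA}, 1952.
\bibitem{KMRSSU} G.~Kamath, A.~Mouzakis, M.~Regehr, V.~Singhal, T.~Steinke, and J.~Ullman. A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334, 2023.
\bibitem{KLW} F.~Kerschbaum, S.~Lee, and H.~Wu. Optimal pure differentially private sparse histograms in deterministic linear time. arXiv:2507.17017, 2025.
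\bibitem{KKMN} A.~Korolova, K.~Kenthapadi, N.~Mishra, and A.~Ntoulas. Releasing search queries and clicks privately. In {\em WWW}, 2009.
\bibitem{Lepski} O.~V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. {\em Theory of Probability and Its Applications}, 1990.
\end{thebibliography}

\appendix

\section{Proofs: Preliminaries}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:benchmark}]
The estimate has mean $i$ and is nonzero with probability at most $\pi_i$, so $i^2\le\pi_iM_i$ by Cauchy--Schwarz.

For the converse, fix $\zeta\in(0,1)$. With probability $1-\zeta$, use the scheme of Lemma~\ref{lem:pws} and give a reported key the value $i/((1-\zeta)\pi_i)$. With probability $\zeta$, use the scheme that reveals the exact frequency with end-to-end probability $\min\{q_1,\delta\}$. Both schemes are realizable and DP, and so is their mixture. Give the token that reveals frequency $k$ the value that cancels the bias at $k$. For $k=i$ this value is $0$, so $M_i=i^2/((1-\zeta)\pi_i)$. Now let $\zeta\to0$.
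\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
The inequality follows from \eqref{eq:psi} by induction. Since $\psi$ is convex, $\min\{q_i,\frac12\}$ is concave, and both vanish at $0$, we have $\delta\psi_i\le\min\{q_i,\frac12\}$ for all $i\le\ell$.

Let $1\le i\le\ell$, assume that $\pi_{i-1}=\delta\psi_{i-1}$, and put $y=e^\eps\pi_{i-1}+\delta=\delta\psi_i$. As $\pi_{i-1}\le\frac12\le1-y$,
\[
1-\pi_{i-1}=(1-y)+(e^\eps-1)\pi_{i-1}+\delta\le e^\eps(1-y)+\delta .
\]
This says that $y$ is at most the third term in the definition of $\pi_i$. Hence $\pi_i=y$.

Let $\delta':=\delta/(e^\eps-1)=\Theta(\delta/\eps)$. We have $e^{\eps\ell}=1+\pi_\ell/\delta'\ge e^4$ and $e^{\eps m}\le1+1/(n\delta')<e^{\eps(m+1)}$. Therefore $N=\Theta(\pi_\ell/(\delta'+1/n))$. Finally, $\pi_\ell=\Theta(q_\ell)$ because $q_\ell/2<\delta\psi_{\ell+1}\le(e+1)\pi_\ell$ and $\pi_\ell\le q_\ell$.
\end{proof}

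\section{Proofs: The Tent Sanitizer}\label{app:tent}

\subsection{The Operator $H$ and the Expansion}

We begin with a minimum principle.

\begin{lemma}\label{lem:min}
Let $(v_i)_{i\ge k}$ be bounded below, with $Hv(i)\ge0$ for all $i>k$. Then $v_{i-1}\le e^\eps v_i$ for all $i>k$. In particular, $v\ge0$ if $v_k\ge0$. If in addition $v_{k+1}\le e^\eps v_k$, then $v_i\le e^\eps v_{i-1}$ for all $i>k$.
\end{lemma}

\begin{proof}
Let $E_i=v_{i-1}-e^\eps v_i$ and $D_i=v_i-e^\eps v_{i-1}$. Then
\[
Hv(i)=\alpha E_{i+1}-E_i=\alpha D_i-D_{i+1}.
\]
Suppose that $E_h>0$. Then $E_i>0$ for all $i\ge h$, and $E_i\to\infty$. The identity $v_i=\alpha(v_{i-1}-E_i)$ shows first that $v$ is bounded above, and then that $v_i\to-\infty$, a contradiction. The last claim follows from $D_{i+1}\le\alpha D_i$.
\end{proof}

A concave sequence satisfies $Hv\ge\kappa v$. The operator $H$ annihilates $e^{\eps i}$ and multiplies constants by $\kappa$, so $H\psi(i)=-(1-\alpha)$ for $i\ge1$. Using $\psi_{j+1}-\psi_{j-1}=d_j$ at the peak of a tent, we get for all $i\ge1$
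\begin{equation}\label{eq:HK}
HK_{\bullet,j}(i)=d_j\,[i=j]-(1-\alpha)\,[i<2j]-[i=2j],
\end{equation}
where brackets denote indicators.

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Fix $k\ge1$ and let $v=g-\sum_{j\le k}b_jK_{\bullet,j}$. Then $v_0=0$, $v_1=B_k$, and $v$ is bounded below. For $1\le i\le k$, equations \eqref{eq:HK} and \eqref{eq:b} give
\[
Hv(i)=Hg(i)-d_ib_i+(1-\alpha)(B_{\lfloor i/2\rfloor}-B_k)+b_{i/2}=-(1-\alpha)B_k .
\]
So $v$ and $B_k\psi$ obey the same recurrence with the same initial values, and $v_i=B_k\psi_i$ for $i\le k+1$.

We prove $B_k\ge0$ by induction, starting from $B_0=g(1)\ge0$. If $B_0,\ldots,B_{k-1}\ge0$, then $b_1,\ldots,b_k\ge0$ by \eqref{eq:b}, since $Hg\ge0$. By \eqref{eq:HK}, it follows that $Hv(i)\ge Hg(i)\ge0$ for $i>k$. If $B_k$ were negative, we would have $Hv\ge0$ everywhere, and Lemma~\ref{lem:min} would give $B_k=v_1\ge0$. Hence $B_k\ge0$.

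Finally, $B_k\psi_k=v_k\le g(k)\le kg(1)$, so $B_k\to0$. For each fixed $i$, the remainder $v_i=B_k\psi_i$ therefore tends to $0$ as $k\to\infty$.
\end{proof}

We next bound the coefficients of $g(i)=i$. Let $\omega_j:=tj+1$. Directly from the definitions,
\begin{equation}\label{eq:kd}
\frac\kappa{d_j}=t(e^\eps-1)\alpha^j=\frac{t(1-\alpha^j)}{\psi_j},\qquad
\frac\kappa{d_j}K_{i,j}=t\,(\alpha^{|i-j|}-\alpha^j)_+ .
\end{equation}

\begin{lemma}\label{lem:bsize}
We have $\kappa j\le d_jb_j\le\kappa(j+1/t)$. Consequently, $b_j\le(e^\eps-1)\alpha^j\omega_j$ and $b_jK_{i,j}\le\omega_j\alpha^{|i-j|}$.
\end{lemma}

\begin{proof}
Since $0\le B_k\le1$, the recursion gives $\kappa j\le d_jb_j\le\kappa j+(1-\alpha)+b_{j/2}$. By Bernoulli's inequality,
\[
\kappa j+1-\alpha=(1-\alpha)(1+(e^\eps-1)j)\le(1-\alpha)e^{\eps j}.
\]
As $e^{\eps j}+1\le d_j$, induction yields $b_j\le1-\alpha$ for all $j$. Thus $d_jb_j\le\kappa j+2(1-\alpha)\le\kappa(j+1/t)$. The other two bounds follow from \eqref{eq:kd}.
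\end{proof}

\subsection{Privacy and Realizability}

\begin{lemma}\label{lem:weights}
The weights of Algorithm 1 satisfy $\sum_jc_j\le\delta$, and $c_j\le\kappa/d_j$ for all $j$.
\end{lemma}

\begin{proof}
The weights with $j\le J$ sum to at most $\lambda Z=(1-1/\Delta)\delta$. Let $j>\ell$. The definition of $\ell$ gives $q_{\ell+1}\le2\delta\psi_{\ell+1}$. By concavity and $1/(\ell+1)\le\eps/2$, we have $q_j/q_{\ell+1}\le j/(\ell+1)\le e^{\eps(j-\ell-1)/2}$. Together with \eqref{eq:kd} and \eqref{eq:psi}, this gives
\[
c_j\le tq_j/\psi_j\le2t\delta\,\alpha^{(j-\ell-1)/2}.
\]
Since $t\le2(1-\sqrt\alpha)$, we get $\sum_{j>J}c_j\le4\delta\alpha^{(J-\ell)/2}\le\delta/\Delta$, which proves the first claim.

The second claim needs proof only for $m<j\le\ell$. As $Z\ge(J-m)(tJ+A)/2$, we have $c_j\le2\delta/(\ell-m)=4t\delta/\Delta\le t\delta$. On the other hand, $\kappa/d_j\ge\kappa/d_\ell=t(1-\alpha^\ell)/\psi_\ell\ge t\delta$, because $\delta\psi_\ell\le\frac12$ and $\alpha^\ell\le\frac12$.
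\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, item 1]
Let $r_i=\sum_jc_jK_{i,j}$ be the reporting probability. By Lemma~\ref{lem:weights} and \eqref{eq:kd}, $r_i\le\sum_{j\in\mathbb Z}t\alpha^{|i-j|}=1$. By \eqref{eq:HK}, $Hr(i)\le c_id_i$.

For $i\le\ell$ we have $r_i\le\psi_i\sum_jc_j\le\delta\psi_i\le q_i$. For $i>\ell$ we have $H(q-r)(i)\ge\kappa q_i-c_id_i\ge0$. Lemma~\ref{lem:min} with $k=\ell$ gives $r_i\le q_i$ there as well. So the sanitizer is realizable.

The probability $v_i=1-r_i$ of not reporting satisfies $Hv(i)\ge\kappa-c_id_i\ge0$ for all $i\ge1$, and $v_1\le1=v_0$. By Lemma~\ref{lem:min}, it changes by a factor of at most $e^\eps$ in either direction between consecutive frequencies. For $|i-i'|=1$, equation \eqref{eq:psi} gives $K_{i,j}\le e^\eps K_{i',j}+1$, that is, $\pi_{i,j}\le e^\eps\pi_{i',j}+c_j$. Summing over any set of outcomes and using $\sum_jc_j\le\delta$ proves DP.
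\end{proof}

\subsection{Bias and Second Moment}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, items 2 and 3]
By Lemma~\ref{lem:expand}, the estimates are nonnegative and $\Bias_i=-\sum_{j\le m}b_jK_{i,j}$. This vanishes for $i\ge2m$, which proves item 2.

{\em Bias.} We claim that
\begin{equation}\label{eq:bias}
n\,\Bias_i^2\le i^2/\pi_i .
\end{equation}
We may assume $m\ge1$. For $i\le m$ we have $|\Bias_i|\le i$ and $n\pi_i\le1$. For $i>m$ and $j\le m$, equation \eqref{eq:psi} gives $K_{i,j}\le\alpha^{i-m}K_{m,j}$, so $|\Bias_i|\le\alpha^{i-m}m$. Also $n\pi_i\le\psi_i/\psi_m\le e^{\eps(i-m)}i/m$. In both cases \eqref{eq:bias} follows.

{\em Splitting the second moment.} We have $M_i=\sum_{j>m}b_j^2K_{i,j}/c_j\le M_i'+M_i''$, where
\[
M_i':=\sum_{m<j\le J}\frac{b_j^2K_{i,j}}{\lambda(tj+A)},\qquad
M_i'':=\sum_{j>\ell}\frac{d_jb_j}{\kappa q_j}\,b_jK_{i,j}.
\]

{\em The main term.} Lemmas~\ref{lem:range} and~\ref{lem:bsize} give $\pi_ib_j\le\delta(1-\alpha^i)e^{\eps(i-j)}\omega_j$. Hence
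\[
\pi_iM_i'\le\frac{\delta(1-\alpha^i)}\lambda\sum_{m<j\le J}\frac{\omega_j}{tj+A}\,e^{\eps(i-j)}\,b_jK_{i,j}.
\]
For $j\le i$ we use $\frac{\omega_j}{tj+A}\le\frac{\omega_i}{ti+A}$ and $e^{\eps(i-j)}b_jK_{i,j}\le\omega_j$, and note that the term vanishes unless $j>i/2$. For $j>i$ we use $\omega_je^{\eps(i-j)}\le\omega_i$ and $\sum_jb_jK_{i,j}=i$. With $y=\max\{m,i/2\}$ and $z=\min\{i,J\}$, we obtain
\[
\pi_iM_i'\le\frac{\delta(1-\alpha^i)\,\omega_i}{\lambda(ti+A)}\Big(i+\sum_{y<j\le z}\omega_j\Big).
\]
If the sum is nonempty, then $\sum_{y<j\le z}j\le(z^2-y^2)/2+z\le\nu i^2/2+i$, since $y/z\ge\max\{1/2,m/J\}$. So the parenthesis is at most $\nu ti^2/2+3i$. Moreover, $(1-\alpha^i)\omega_i/i\le t+(1-\alpha)\le3t$. By the choice of $A$,
\[
\frac{\pi_iM_i'}{i^2}\le\frac\delta{\lambda(ti+A)}\Big(\frac{\nu t}2\,\omega_i+9t\Big)=\frac{\delta\nu t}{2\lambda}=\frac{\nu tZ}{2(1-1/\Delta)} .
\]
To evaluate this, let $F(y)=\frac{t^2}4(y^2-m^2)\min\{\frac34,1-m^2/y^2\}$ for $y>m$, so that $F(\ell)=\Gamma$. We have $t(J-\ell)=O(\ln\Delta)$, $t(J-m)=O(\Delta)$, and $\nu A\le19$. Summing the arithmetic series $Z$ gives $\nu tZ/2=F(J)+O(\Delta)$. On both branches of the minimum, $F'(y)\le2t^2(y-m)$, so $F(J)\le\Gamma+O(\Delta\ln\Delta)$. Since $\Gamma\le\Delta^2/4$, we conclude that
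\begin{equation}\label{eq:main}
\pi_iM_i'/i^2\le\Gamma+O(\Delta\ln\Delta).
\end{equation}

{\em The remaining term.} Let $i\ge\ell$, so that $ti\ge2$. Only $j>i/2$ contribute to $M_i''$. Since $q$ is concave and non-decreasing, $j/q_j\le\max\{i,j\}/q_i$. Lemma~\ref{lem:bsize} gives
\begin{equation}\label{eq:high}
M_i''\le\frac{1+\frac2{ti}}{q_i}\sum_j\max\{i,j\}\,b_jK_{i,j}
\le\frac{1+\frac2{ti}}{q_i}\Big(i^2+\sum_{k\ge1}k\,\omega_{i+k}\alpha^k\Big)
=\Big(1+O\Big(\frac1{ti}\Big)\Big)\frac{i^2}{q_i},
\end{equation}
because the last series is $O(\omega_i/t^2)=O(i/t)$. As $\pi_i\le q_i$, we get $\pi_iM_i''/i^2=O(1)$ for $i\ge\ell$. For $i\le\ell$, the quantity $\pi_iM_i''/i^2$ is proportional to $(\psi_i/i)^2$, so it is largest at $i=\ell$. It is therefore $O(1)$ for all $i$.

Together with \eqref{eq:bias} and \eqref{eq:main}, this proves the inequality in item 3. For a statistic over at most $n$ keys, independence and Cauchy--Schwarz give
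\[
\MSE[\hat s]\le\sum_xL(x)^2M_{w_x}+\Big(\sum_xL(x)\Bias_{w_x}\Big)^2\le\sum_xL(x)^2\big(M_{w_x}+n\,\Bias_{w_x}^2\big),
\]
which proves competitiveness.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
Independently for each key, with probability $\eta$ use Algorithm 1 with the values $a_j/\eta$. Otherwise use the scheme of Lemma~\ref{lem:pws}, with a special token of value $0$. The mixture is realizable and DP, and it reports a key of frequency $i$ with probability at least $(1-\eta)\pi_i$. The bias is unchanged, and the second moment is $M_i/\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extra}]
For $i\ge2J$ only tokens $j>i/2\ge J$ occur. So $M_i'=0$ and \eqref{eq:high} bounds $M_i$. For histograms, these tokens have $\pi_{i,j}=t(\alpha^{|i-j|}-\alpha^j)$ and $j\le a_j\le j+1/t$. Since $\sum_{j\in\mathbb Z}t\alpha^{|i-j|}=1$, the key is dropped with probability $\sum_{j\le i/2}t\alpha^{i-j}+\sum_{j>i/2}t\alpha^j\le2\alpha^{i/2}$, where $j$ ranges over all integers. The variance is thus at most
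\[
2i^2\alpha^{i/2}+\sum_{k\in\mathbb Z}t\alpha^{|k|}(|k|+1/t)^2=O(1/\eps^2).
\]

For item 2, nonnegativity and unbiasedness follow from Lemma~\ref{lem:expand}. In \eqref{eq:b} we have $Hg(j)\le(\kappa+1)g(j)$, and each of the other two terms is at most $g(1)\le g(j)$. With $d_jb_j\ge\kappa j$, this gives $b_j^g\le(1+3/\kappa)\,b_j\,g(j)/j$. Whenever $K_{i,j}>0$ we have $j>i/2$, and hence $g(j)/j\le2g(i)/i$. So the second moment and the squared bias at frequency $i$ are at most $O(\eps^{-4})(g(i)/i)^2$ times $M_i$ and $\Bias_i^2$, respectively. The claim now follows as in Theorem~\ref{thm:upper}.
\end{proof}

\section{Proofs: Lower Bounds}\label{app:lower}

Fix a private summary that is $\rho$-competitive for size $n$ and has reporting loss at most $\eta\in[0,1]$. Let $R:=(\sqrt\rho+1)^2$ and $\delta':=\delta/(e^\eps-1)$.

\subsection{Reduction to a Single Key}

\begin{lemma}\label{lem:reduce}
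There are finite measures $\mu_0=0,\mu_1,\ldots,\mu_\ell$ on $\mathbb R$ such that $\mu_i(T)\le e^\eps\mu_{i'}(T)+\delta$ for all measurable $T$ whenever $|i-i'|=1$, and for $1\le i\le\ell$,
\[
\mu_i(\mathbb R)\ge(1-\eta)\pi_i,\qquad
\int a^2\,d\mu_i(a)\le\frac{Ri^2}{\pi_i},\qquad
\Big|\int a\,d\mu_i(a)-i\Big|\le i\sqrt{\frac R{n\pi_i}} .
\]
\end{lemma}

\begin{proof}
Give a large number of keys independent uniform frequencies in $\{0,\ldots,\ell\}$, and let $X$ be a uniformly random one of these keys. Define
\[
\mu_i(T):=\Pr[X\text{ is reported and }\hat w_X\in T\mid w_X=i].
\]
The DP inequality and the reporting bound hold for every fixed choice of $X$ and of the other frequencies, so they hold on average. Competitiveness on a single key of frequency $i$ bounds the $L_2$ norm of its estimate by $i+i\sqrt{\rho/\pi_i}\le i\sqrt{R/\pi_i}$. This gives the bound on the second moment.

Given $\bw$ and the event $w_X=i$, the key $X$ is uniform among the keys of frequency $i$. Suppose that there are at least $n$ of them. The estimated sum over any $n$ of them has absolute bias at most $i\sqrt{\rho n/\pi_i}$. Averaging over all such subsets, the conditional bias of $\hat w_X$ is at most $i\sqrt{\rho/(n\pi_i)}$ in absolute value. If there are fewer than $n$, it is at most $i\sqrt{\rho/\pi_i}$, and the probability of this case tends to $0$ as the number of keys grows. Since $R>\rho$, the last bound holds when there are enough keys.
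\end{proof}

Let $f_i(a)$ be the density of $\mu_i$ with respect to $\sum_k\mu_k$. All integrals below are taken with respect to this measure. The DP inequality says that $\int(f_i-e^\eps f_{i'})_+\le\delta$ for $|i-i'|=1$. Telescoping gives
\begin{equation}\label{eq:group}
\int\big(f_i-e^{\eps|i-k|}f_k\big)_+\le\delta\psi_{|i-k|}\qquad(0\le i,k\le\ell).
\end{equation}
Taking $k=0$ shows that $\int f_i\le\pi_i$. Since $n\pi_{m+1}>1$, Lemma~\ref{lem:reduce} and \eqref{eq:psi} give
\begin{equation}\label{eq:mean}
\int|a|f_i\ge i\big(1-\sqrt R\,\alpha^{(i-m-1)/2}\big)\qquad(m<i\le\ell).
\end{equation}

\subsection{Dividing the Budget}

We measure how much of $\delta$ a value $a$ consumes by the envelope
\[
u(a):=\max_{1\le i\le\ell}\alpha^if_i(a).
\]
We also define the thresholds $h_i:=Ri/\pi_i$ for $1\le i\le\ell$, which decrease with $i$.

\begin{lemma}\label{lem:budget}
$\int_{|a|>h_\ell}u\le(\eta+1/R)\,\delta'$.
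\end{lemma}

\begin{proof}
As $f_0=0$, we have $u\le\sum_{i=1}^\ell\alpha^i(f_i-e^\eps f_{i-1})_+$. So $\int u\le\delta\sum_{i=1}^\ell\alpha^i=\alpha^\ell\pi_\ell$. By the reporting bound, the nonnegative function $u-\alpha^\ell f_\ell$ has integral at most $\eta\alpha^\ell\pi_\ell$. By Markov's inequality, $\int_{|a|>h_\ell}f_\ell\le R\ell^2/(\pi_\ell h_\ell^2)=\pi_\ell/R$. Add the two contributions and use $\alpha^\ell\pi_\ell\le\delta'$.
\end{proof}

The main step shows that each window of frequencies needs its own share of this budget, and that the share is quadratic in the length of the window. Let
\[
\xi(P,Q):=\frac{t\,(Q^2-P^2)}{2Q}.
\]

\begin{lemma}\label{lem:window}
Let $P,Q$ be positive integers with $\max\{m,Q/2\}\le P\le Q\le\ell$. Let $Y=\{a:h_Q<|a|\le h_P\}$ and $U=\frac1{\delta'}\int_Yu$. Then $\sqrt{RU}\ge\xi(P,Q)-O(\ln 2R)$.
\end{lemma}

\begin{proof}
Let $\sigma=\lceil\ln(R)/\eps\rceil$ and $I=\{i:P+\sigma<i\le Q-\sigma\}$. For $i\in I$, let $\tilde f_i=\min\{f_i,e^{\eps(Q-i)}f_Q\}$. We bound $\int_Y|a|\sum_{i\in I}\tilde f_i$ from below and from above.

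For $i\in I$, the difference $\int|a|f_i-\int_Y|a|\tilde f_i$ is at most the sum of the following three terms:
\begin{align*}
\int_{|a|\le h_Q}|a|f_i&\le h_Q\pi_i\le QR\,\alpha^{Q-i},\\
\int_{|a|>h_P}|a|f_i&\le\frac{Ri^2}{\pi_ih_P}=\frac{i^2\pi_P}{P\pi_i}\le2Q\,\alpha^{i-P},\\
\int|a|(f_i-\tilde f_i)&\le\Big(\frac{Ri^2}{\pi_i}\cdot\delta\psi_{Q-i}\Big)^{1/2}\le Q\sqrt R\,\alpha^{i-Q/2}\le Q\sqrt R\,\alpha^{i-P}.
\end{align*}
All three lines use \eqref{eq:psi}. The last also uses Cauchy--Schwarz and \eqref{eq:group}. By \eqref{eq:mean}, $\int|a|f_i\ge i-Q\sqrt R\,\alpha^{(i-P-1)/2}$. Since $R\alpha^\sigma\le1$, each of these four error terms sums over $I$ to $O(Q/t)$. Also $\sum_{i\in I}i\ge(Q^2-P^2)/2-2\sigma Q$. Therefore
\begin{equation}\label{eq:below}
\int_Y|a|\sum_{i\in I}\tilde f_i\ \ge\ \frac Qt\big(\xi(P,Q)-O(\ln2R)\big).
\end{equation}

For the upper bound, let $v=e^{\eps Q}f_Q$. Then $\tilde f_i\le\min\{ue^{\eps i},ve^{-\eps i}\}$. At a point where $u,v>0$, this minimum equals $\sqrt{uv}\,\alpha^{|i-z|}$ for a real number $z$ that does not depend on $i$. If $y$ is the fractional part of $z$, then by convexity
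\[
\sum_{i\in\mathbb Z}\alpha^{|i-z|}=\frac{\alpha^y+\alpha^{1-y}}{1-\alpha}\le\frac1t .
\]
Hence $\sum_{i\in I}\tilde f_i\le\sqrt{uv}/t$ at every point. By Cauchy--Schwarz and $\pi_Q=\delta'e^{\eps Q}(1-\alpha^Q)$,
\[
\int_Y|a|\sum_{i\in I}\tilde f_i\le\frac1t\Big(\delta'U\cdot e^{\eps Q}\,\frac{RQ^2}{\pi_Q}\Big)^{1/2}=\frac Qt\Big(\frac{RU}{1-\alpha^Q}\Big)^{1/2}.
\]
Comparing with \eqref{eq:below} gives $\sqrt{RU}\ge(1-\alpha^Q)\,\xi(P,Q)-O(\ln2R)$. The lemma follows because $\alpha^Q\xi(P,Q)\le\eps Q\,e^{-\eps Q}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\eta\rho\le\Delta^2$, since $\Gamma\le\Delta^2/4$. Then $\ln2R=O(\ln(\Delta/\eta))$ and $\eta R\le\eta\rho+2\Delta+1$.

For $k\ge0$ let $Q_k=\max\{m,\ell/2^k\}$ and $\xi_k=\xi(Q_{k+1},Q_k)$. Apply Lemma~\ref{lem:window} with $P=\lceil Q_{k+1}\rceil$ and $Q=\lceil Q_k\rceil$, and call the resulting share $U_k$. Rounding changes $\xi$ by $O(t)$, so $\sqrt{RU_k}\ge\xi_k-O(\ln2R)$. Hence $RU_k\ge\xi_k^2-O(\xi_k\ln2R)$.

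The sets $Y$ of different windows are disjoint subsets of $\{|a|>h_\ell\}$. Also $\sum_k\xi_k\le t\sum_k(Q_k-Q_{k+1})=\Delta/2$. Lemma~\ref{lem:budget} now gives
\[
\eta R+1\ \ge\ \sum_kRU_k\ \ge\ \sum_k\xi_k^2-O(\Delta\ln2R).
\]
It remains to compare $\Gamma$ with
\[
\sum_k\xi_k^2=\frac{t^2}4\sum_k(Q_k^2-Q_{k+1}^2)\,\beta_k,\qquad\text{where }\beta_k:=1-\frac{Q_{k+1}^2}{Q_k^2}.
\]
If $m=0$, every $\beta_k$ equals $3/4$, and the sum is $\Gamma$. If $m\ge\ell/2$, the only nonzero term is $\xi_0^2=\Gamma$.

Otherwise $\beta_k=3/4$ in all nonzero terms except possibly the last, for which $Q_k\le\ell/2$. The sum then falls short of $\Gamma$ by
\[
\frac{t^2}4\,Q_k^2\,\beta_k\Big(\frac34-\beta_k\Big)\le\frac{t^2}4\cdot\frac{\ell^2}4\cdot\frac9{64}=\frac{\xi_0^2}{16}.
\]
So in this case $\sum_k\xi_k^2\ge\frac{16}{17}\Gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Combine Theorem~\ref{thm:upper}, Corollary~\ref{cor:mix}, Theorem~\ref{thm:lower}, and \eqref{eq:Gamma}. For the claim on unbiased estimators, note that by independence a sanitizer with an unbiased estimator is competitive for every size, with ratio $\sup_i\pi_iM_i/i^2$.
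\end{proof}

\subsection{Prior Sanitizers}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
We first check that $f_i\ge e^\eps f_{i-1}$ almost everywhere for $1\le i\le\ell$. With reporting loss $0$ we have $\int f_i=\pi_i$, so
\[
\int(f_i-e^\eps f_{i-1})=\delta\ge\int(f_i-e^\eps f_{i-1})_+,
\]
which gives the claim. For SbH, the threshold is at least $\ell$ because $\delta e^{\eps(\ell-1)}\le\pi_\ell\le1$. For $1\le i\le\ell$, the density of a reported token $y$ is therefore $e^{\eps i}$ times a function of $y$ alone. Sampling according to $y$ and applying a per-key estimator preserve this property.

Suppose now that some $i$ with $1/\eps\le i\le\ell$ and $i>m$ satisfies $\int|a|f_i\ge i/2$. Then $\int a^2f_i\ge i^2/(4\pi_i)$ by Cauchy--Schwarz, and so
\[
\frac{R\ell^2}{\pi_\ell}\ge\int a^2f_\ell\ge e^{\eps(\ell-i)}\frac{i^2}{4\pi_i}.
\]
Using \eqref{eq:psi} and $\ell/i\le1+\eps(\ell-i)\le1+\ln N$, we get
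\begin{equation}\label{eq:steep}
4R\ge\frac{e^{2\eps(\ell-i)}}{(1+\ln N)^2}.
\end{equation}

If the summary is unbiased and $m=0$, take $i=\lceil1/\eps\rceil$. Then \eqref{eq:steep} gives $R=\Omega((N/\ln N)^2)$.

In general, take $i=m+1+\lceil\ln(4R)/\eps\rceil$, so that $e^{\eps(\ell-i)}\ge N/(4e^2R)$. If $i>\ell$, this already gives $R=\Omega(N)$. Otherwise $\int|a|f_i\ge i/2$ by \eqref{eq:mean}, and \eqref{eq:steep} gives $R^3=\Omega((N/\ln N)^2)$. The theorem follows from $R\le2(1+\rho)$.
\end{proof}

\end{document}
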